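\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\para}[1]{\emph{#1}\quad}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{A Short Proof of the Mutual Information Bounds\\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the single-message shuffle model, each of $n$ users passes an input $X_i$ through an $\varepsilon_0$-locally differentially private randomizer, and the messages are published in random order as a sequence $\bZ$. Let $K$ be the position of the first user's message. Su, Cheng and Wang proved that, for every joint law of the inputs, $I(K;\bZ\mid\bX)\le 2\varepsilon_0$ and $I(X_1;\bZ\mid \bX_{-1})\le (e^{\varepsilon_0}-1)/(2n)+O(n^{-3/2})$.

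We give a short, self-contained proof of the stronger bounds $I(K;\bZ\mid\bX)\le \varepsilon_0$ and $I(X_1;\bZ\mid \bX_{-1})\le \frac{e^{\varepsilon_0}-1}{2n}(1+e^{\varepsilon_0}/n)^2$ for all $n\ge1$. The second one answers their question about a non-asymptotic, distribution-independent bound. We compare the output with a product distribution and never compute a posterior, so the only calculation is that of the first four moments of an i.i.d.\ average. The same calculation gives their expansions for the basic shuffle-only setting, with the remainder reduced to $O(n^{-2})$.
\end{abstract}

\section{Introduction}

In the shuffle model, a trusted party hides the origin of the users' messages by publishing them in a uniformly random order~\cite{Prochlo,Cheu}. If each user sends one message, produced by a randomizer satisfying local differential privacy (LDP), then the published list is far more private than the messages were individually~\cite{Cheu,Erlingsson,Balle,Feldman}.

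Su, Cheng and Wang~\cite{SCW} measured this effect by mutual information. Write $\bX=(X_1,\dots,X_n)$ for the inputs, $\bX_{-1}=(X_2,\dots,X_n)$, $\bZ$ for the published list, and $K$ for the position in $\bZ$ of user~1's message. Their main result~\cite[Theorems 11 and 14]{SCW} states that, for an $\varepsilon_0$-LDP randomizer and arbitrarily dependent inputs,
\begin{equation}\label{eq:old}
I(K;\bZ\mid\bX)\le 2\varepsilon_0,
\qquad
I(X_1;\bZ\mid\bX_{-1})\le\frac{e^{\varepsilon_0}-1}{2n}+O(n^{-3/2}),
\end{equation}
where the implied constant may depend on the randomizer. The purpose of this paper is a simpler proof of \eqref{eq:old}. It shows that, for every $n\ge1$,
\begin{equation}\label{eq:new}
I(K;\bZ\mid\bX)\le \varepsilon_0,
\qquad
I(X_1;\bZ\mid\bX_{-1})\le\frac{e^{\varepsilon_0}-1}{2n}\Bigl(1+\frac{e^{\varepsilon_0}}{n}\Bigr)^{2}.
\end{equation}

Like~\cite{SCW}, we use the \emph{privacy blanket} to replace the other users' messages by i.i.d.\ samples from one distribution $Q$. The proofs differ after this step. In~\cite{SCW}, the posterior of $X_1$ is expanded around its prior. That posterior is a random vector with a random denominator, and most of the work goes into controlling it. We instead compare the law of the output \emph{given} $X_1$ with the product distribution $Q^n$. Under $Q^n$, the likelihood ratio is an average of $n$ i.i.d.\ bounded real variables, and the prior plays no role. A polynomial bound on $t\log t$ that holds on all of $[0,\infty)$ then finishes the proof, with no rare event to treat separately.

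\begin{table}[t]
\centering
\caption{The results of~\cite{SCW} and their counterparts here.}
\label{table1}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{Quantity} & \textbf{Su, Cheng and Wang} & \textbf{This paper}\\
\midrule
Basic shuffle-only ($P\ll Q$) & $I(K;\bZ)$ and $I(Y_1;\bZ)$ & expansions up to $O(n^{-3/2})$ & up to $O(n^{-2})$ (Theorem~\ref{thm:basic})\\
Shuffle-DP & $I(K;\bZ\mid\bX)$ & $\le 2\varepsilon_0$ & $\le\varepsilon_0$ (Theorem~\ref{thm:main})\\
Shuffle-DP & $I(X_1;\bZ\mid\bX_{-1})$ & $\le\frac{e^{\varepsilon_0}-1}{2n}+O(n^{-3/2})$ & $\le\frac{e^{\varepsilon_0}-1}{2n}\bigl(1+\frac{e^{\varepsilon_0}}{n}\bigr)^2$ (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

Our contributions, listed in Table~\ref{table1}, are the following.
\begin{enumerate}
\item We derive both bounds in \eqref{eq:old} from one argument. The complete proof consists of Lemmas~\ref{lem:identity}--\ref{lem:blanket} and two displayed lines that combine them. It imports only the data-processing inequality and the nonnegativity of relative entropy.
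\item The second bound in \eqref{eq:new} involves only $n$ and $\varepsilon_0$. Whether such a bound exists was left open in~\cite[Section~VI]{SCW}.
\item The basic shuffle-only expansions, which have separate proofs in~\cite{SCW}, follow from the first two lemmas by substitution.
\end{enumerate}

Section~\ref{sec:background} fixes the model and describes earlier work, including the sources of our ingredients. Section~\ref{sec:only} treats one message hidden among i.i.d.\ samples, and Section~\ref{sec:dp} proves \eqref{eq:new}. Section~\ref{sec:discussion} compares the two proofs and examines the constants. Section~\ref{sec:conclusion} closes with two questions.

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

Alphabets are finite or countable, logarithms are natural, and $0\log0=0$. A local randomizer $\cR$ assigns to each input $x\in\mathbb{X}$ a distribution $\cR_x$ on a message alphabet $\mathbb{Y}$.

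\begin{definition}[Local Differential Privacy]
The randomizer $\cR$ is $\varepsilon_0$-LDP if $\cR_x(y)\le e^{\varepsilon_0}\cR_{x'}(y)$ for all $x,x'\in\mathbb{X}$ and $y\in\mathbb{Y}$.
\end{definition}

To shuffle messages $Y_1,\dots,Y_n$, draw a uniform permutation $\sigma$ of $\{1,\dots,n\}$, independently of everything else, and put $Z_k=Y_{\sigma(k)}$ and $K=\sigma^{-1}(1)$. In the \emph{shuffle-only} setting, $Y_i=X_i$. In the \emph{shuffle-DP} setting, $\bX$ has an arbitrary law and, given $\bX$, the messages $Y_i\sim\cR_{X_i}$ are independent.

\subsection{Mutual-Information-Based Privacy}

We write $\KL(P\Vert Q)=\sum_yP(y)\log\frac{P(y)}{Q(y)}$ and $\chi^2(P\Vert Q)=\sum_y\frac{P(y)^2}{Q(y)}-1$. For random variables $A,B$ and a reference distribution $\nu$, taking expectations in $\log\frac{P_{B|A}}{P_B}=\log\frac{P_{B|A}}{\nu}-\log\frac{P_B}{\nu}$ gives
\begin{equation}\label{eq:golden}
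I(A;B)=\E_A\,\KL(P_{B|A}\Vert\nu)-\KL(P_B\Vert\nu).
\end{equation}
This is the textbook ``golden formula''~\cite{PW}. Whenever we use it, $P_{B|A}/\nu$ is bounded, so every term is finite.

Cuff and Yu~\cite{Cuff} related mutual information to central differential privacy, and~\cite{SCW} took up the shuffle model. Since then, Shvets~\cite{Shvets} has used Edgeworth expansions to find the exact coefficient of $1/n$ in the input leakage when inputs are binary, $X_1$ is uniform, and each input value is held by a positive fraction of the users. We know of no proof of the general input bound in \eqref{eq:old} other than the original one.

\subsection{Sources of the Ingredients}

Each tool we use has appeared before, and each is proved below in the form we need. The blanket decomposition is due to Balle, Bell, Gasc\'on and Nissim~\cite{Balle}. Its version with a placeholder symbol comes from~\cite{SCWdecomp} and was applied to mutual information in~\cite{SCW}. Girgis et al.~\cite{Girgis} bounded R\'enyi divergences in the shuffle model through moments of the linear likelihood ratio \eqref{eq:ratio}.

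The divergence $\Delta_n$ defined below also occurs in covert communication with pulse-position modulation, where the bound $\chi^2/(2n)+O(n^{-2})$ and the identity \eqref{eq:IK} are known; see Bloch and Guha~\cite{BlochGuha} and also~\cite{Tahmasbi,Kadampot}. Lemma~\ref{lem:moment} is an explicit two-sided version of that bound. The polynomial inequalities in its proof were used by Adell, Lekuona and Yu~\cite[Propositions 1 and 2]{Adell} for Poisson and binomial variables.

Finally, Su, Cheng and Wang showed in another paper~\cite{SCWreid}, also by decomposition, that $K$ cannot be guessed with probability above $e^{\varepsilon_0}/n$. That result already implies the constant $\varepsilon_0$ in \eqref{eq:new}.

\section{Analysis of the Shuffle-Only Setting}\label{sec:only}

We allow the first message to be noisy, so that the results can be reused in Section~\ref{sec:dp}. In the \emph{basic setting}, $Y_1$ has law $P_x$ given $X_1=x$ and marginal law $P$. The messages $Y_2,\dots,Y_n$ are i.i.d.\ with law $Q$ and independent of $(X_1,Y_1)$. We assume that, for some $b\ge1$,
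\[
P_x(y)\le b\,Q(y)\qquad\text{for all }x,y,
\]
and hence also $P\le bQ$.

\subsection{Likelihood Ratios under the Basic Setting}

Let $w=P/Q$ on the support of $Q$. Given $K=k$, the entries of $\bZ$ are independent, the $k$th with law $P$ and the others with law $Q$. Since $K$ is uniform,
\begin{equation}\label{eq:ratio}
\frac{\Pr[\bZ=\bz\mid K=k]}{Q^n(\bz)}=w(z_k),
\qquad
\frac{\Pr[\bZ=\bz]}{Q^n(\bz)}=\frac1n\sum_{k=1}^n w(z_k).
\end{equation}
Define $\Delta_n(P\Vert Q):=\KL(P_{\bZ}\Vert Q^n)$. This is the divergence from $Q^n$ of one $P$-sample shuffled among $n-1$ samples from $Q$.

\begin{lemma}\label{lem:identity}
In the basic setting,
\begin{align}
I(K;\bZ)&=\KL(P\Vert Q)-\Delta_n(P\Vert Q),\label{eq:IK}\\
I(X_1;\bZ)&=\E\,\Delta_n(P_{X_1}\Vert Q)-\Delta_n(P\Vert Q).\label{eq:IX}
\end{align}
\end{lemma}

\begin{proof}
Apply \eqref{eq:golden} with $B=\bZ$ and $\nu=Q^n$. Given $K=k$, the divergence of the law of $\bZ$ from $Q^n$ is $\E_P\log w=\KL(P\Vert Q)$, by \eqref{eq:ratio}. Given $X_1=x$, it is $\Delta_n(P_x\Vert Q)$, by definition.
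\end{proof}

The next lemma is the only estimate needed for \eqref{eq:new}.

\begin{lemma}\label{lem:moment}
Let $P\le bQ$ and write $v=\chi^2(P\Vert Q)$. Then $v\le b-1$ and, for every $n\ge1$,
\[
\frac{v}{2n}\Bigl(1-\frac{b}{3n}\Bigr)\;\le\;\Delta_n(P\Vert Q)\;\le\;\frac{v}{2n}\Bigl(1+\frac bn\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
First, $v=\E_Pw-1\le b-1$. Now draw $\bz$ from $Q^n$. The variables $V_k=w(z_k)-1$ are i.i.d., lie in $[-1,b-1]$, and have mean $0$ and variance $v$. With $U=\frac1n\sum_kV_k$, equation \eqref{eq:ratio} gives
\[
\Delta_n(P\Vert Q)=\E\bigl[(1+U)\log(1+U)\bigr].
\]

\para{A polynomial bound.}
The fourth derivative of $(1+u)\log(1+u)$ is $2/(1+u)^3$. Taylor's formula therefore gives, for $u>-1$ and by inspection for $u=-1$,
\begin{equation}\label{eq:taylor}
(1+u)\log(1+u)=u+\frac{u^2}{2}-\frac{u^3}{6}+\frac{u^4}{3}\int_0^1\Bigl(\frac{1-s}{1+su}\Bigr)^3\,ds .
\end{equation}
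The integral lies in $[0,1]$, because $1+su\ge1-s$.

\para{Four moments.}
When a power of $\sum_kV_k$ is expanded, any term in which some index occurs exactly once has mean zero. Hence
\[
\E U=0,\qquad \E U^2=\frac vn,\qquad \E U^3=\frac{\E V_1^3}{n^2},\qquad \E U^4=\frac{3(n-1)v^2+\E V_1^4}{n^3}.
\]
The range of $V_1$ gives $-v\le\E V_1^3\le bv$ and $\E V_1^4\le b^2v$. Put $u=U$ in \eqref{eq:taylor} and take expectations. Replacing the integral by $0$ gives the lower bound. Replacing it by $1$ gives
\[
\Delta_n(P\Vert Q)\le\frac{v}{2n}\Bigl(1+\frac1{3n}+\frac{2(b-1)}{n}+\frac{2b^2}{3n^2}\Bigr)\le\frac{v}{2n}\Bigl(1+\frac bn\Bigr)^2.\qedhere
\]
\end{proof}

\subsection{Basic Shuffle-Only Setting: $P\ll Q$}

The two lemmas already give Theorems 2--5 and Lemma 1 of~\cite{SCW}, with smaller remainders. This subsection is not used in the proof of \eqref{eq:new}.

\begin{theorem}\label{thm:basic}
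In the basic setting, with implied constants depending only on $b$,
\begin{align*}
I(K;\bZ)&=\KL(P\Vert Q)-\frac{\chi^2(P\Vert Q)}{2n}+O(n^{-2}),\\
I(X_1;\bZ)&=\frac{\E\,\chi^2(P_{X_1}\Vert Q)-\chi^2(P\Vert Q)}{2n}+O(n^{-2}).
\end{align*}
In particular, for fixed $P\ll Q$ with $P$ supported on $m<\infty$ points,
\[
I(Y_1;\bZ)=\frac1{2n}\sum_{y:P(y)>0}\frac{P(y)-P(y)^2}{Q(y)}+O(n^{-2}).
\]
If also $P=Q$, then $I(K;\bZ)=0$ and $I(Y_1;\bZ)=\frac{m-1}{2n}+O(n^{-2})$.
\end{theorem}

\begin{proof}
Substituting Lemma~\ref{lem:moment} into Lemma~\ref{lem:identity} gives the first two formulas. For the third, take $X_1=Y_1$ and $b=\max_{y:P(y)>0}1/Q(y)$. Then $P_x$ is the point mass at $x$, and $\chi^2(P_x\Vert Q)=1/Q(x)-1$. If $P=Q$, the sum equals $m-1$ and both terms of \eqref{eq:IK} vanish.
\end{proof}

\section{Analysis of the Shuffle-DP Setting}\label{sec:dp}

\subsection{Reduction to the Basic Setting}

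\begin{definition}[Generalized blanket distribution~\cite{Balle,SCWdecomp}]
Let $q(y)=\inf_x\cR_x(y)$ and $\gamma=\sum_yq(y)$. Adjoin a new symbol $\perp$ to $\mathbb{Y}$, and define $Q(y)=q(y)$ for $y\in\mathbb{Y}$ and $Q(\perp)=1-\gamma$.
\end{definition}

Set $\cR_x(\perp)=0$. Taking the infimum over $x'$ in the definition of $\varepsilon_0$-LDP gives
\begin{equation}\label{eq:dom}
\cR_x\le e^{\varepsilon_0}Q\qquad\text{for all }x\in\mathbb{X}.
\end{equation}

Suppose that $x_2,\dots,x_n$ are fixed and that $X_1$ has any law. For each $i\ge2$, draw $Y_i'\sim Q$ and a spare message $L_i\sim(\cR_{x_i}-q)/(1-\gamma)$, all independently of one another and of $(X_1,Y_1,\sigma)$. (If $\gamma=1$, no spare is needed.) Let $Y_i=L_i$ if $Y_i'={\perp}$, and $Y_i=Y_i'$ otherwise. Then $Y_i\sim\cR_{x_i}$, so this construction realizes the shuffle-DP setting.

Let $\bZ'$ be the shuffle of $(Y_1,Y_2',\dots,Y_n')$ by the same permutation $\sigma$ that produces $\bZ$. By \eqref{eq:dom}, $\bZ'$ is an instance of the basic setting, with $P_x=\cR_x$ and $b=e^{\varepsilon_0}$.

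\begin{lemma}[Blanket reduction]\label{lem:blanket}
$(X_1,K)\to\bZ'\to\bZ$ is a Markov chain.
\end{lemma}

\begin{proof}
Since $Y_2',\dots,Y_n'$ are i.i.d., the law of $(X_1,\bZ')$ given $\sigma$ depends on $\sigma$ only through $K$. So, given $(X_1,K,\bZ')$, the permutation $\sigma$ is uniform subject to $\sigma(K)=1$. Position $K$ never holds $\perp$. The senders of the $\perp$ entries, read from left to right, therefore form a uniformly random sequence of distinct elements of $\{2,\dots,n\}$. We obtain $\bZ$ from $\bZ'$ by replacing each $\perp$ with its sender's spare, and the spares are independent of $(X_1,\sigma,\bZ')$. This describes the conditional law of $\bZ$ in terms of $\bZ'$ alone.
\end{proof}

\subsection{Analysis of $I(K;\bZ\mid\bX)$ and $I(X_1;\bZ\mid\bX_{-1})$}

\begin{theorem}\label{thm:main}
In the shuffle-DP setting with an $\varepsilon_0$-LDP randomizer, for every $n\ge1$ and every joint law of $\bX$,
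\[
I(K;\bZ\mid\bX)\le \varepsilon_0,
\qquad
I(X_1;\bZ\mid\bX_{-1})\le\frac{e^{\varepsilon_0}-1}{2n}\Bigl(1+\frac{e^{\varepsilon_0}}{n}\Bigr)^{2}=\frac{e^{\varepsilon_0}-1}{2n}+O(n^{-2}).
\]
Each bound also holds for every individual value of the conditioning variable.
\end{theorem}

\begin{proof}
Condition on $\bX=\bx$, so that $P=\cR_{x_1}$. Data processing along the chain of Lemma~\ref{lem:blanket}, followed by \eqref{eq:IK} and \eqref{eq:dom}, gives
\[
I(K;\bZ)\le I(K;\bZ')\le\KL(\cR_{x_1}\Vert Q)\le\varepsilon_0 .
\]
Now condition only on $\bX_{-1}=\bx_{-1}$. Data processing, \eqref{eq:IX} and Lemma~\ref{lem:moment} give
\[
I(X_1;\bZ)\le I(X_1;\bZ')\le\E\,\Delta_n(\cR_{X_1}\Vert Q)\le\frac{e^{\varepsilon_0}-1}{2n}\Bigl(1+\frac{e^{\varepsilon_0}}{n}\Bigr)^{2}.
\]
Average over $\bx$ and $\bx_{-1}$, respectively.
\end{proof}

\begin{corollary}
We have $I(K;\bZ)\le\varepsilon_0$. If $X_1$ is independent of $\bX_{-1}$, the second bound of Theorem~\ref{thm:main} also holds for $I(X_1;\bZ)$.
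\end{corollary}

\begin{proof}
If $A$ and $C$ are independent, then $I(A;\bZ)\le I(A;\bZ,C)=I(A;\bZ\mid C)$. Take $(A,C)=(K,\bX)$ or $(X_1,\bX_{-1})$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\para{Comparison with the original proof.}
For the input bound, \cite{SCW} quotes the blanket reduction and then proves its Lemma 1 with the help of its Appendix E. That argument needs a formula for the posterior given a histogram, a multivariate expansion of relative entropy, the multinomial covariance matrix, a trace computation, and Rosenthal's inequality. All of these are replaced here by \eqref{eq:golden} and Lemma~\ref{lem:moment}. The position bound in~\cite{SCW} rests on a separate pairing of permutations and a theorem of~\cite{Cuff}; here it is one more line. The shuffle-only expansions in~\cite{SCW} also use a two-variable delta method and Chernoff bounds. The exact identity \eqref{eq:IK} removes the need for the former, and the validity of \eqref{eq:taylor} down to $u=-1$ removes the need for the latter.

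\medskip
\para{Why four moments.}
The second moment alone gives, by Jensen's inequality under the law of $\bZ$,
\begin{equation}\label{eq:jensen}
\Delta_n(P\Vert Q)\le\log\E_{Q^n}(1+U)^2=\log\Bigl(1+\frac{\chi^2(P\Vert Q)}{n}\Bigr).
\end{equation}
Using this in the proof of Theorem~\ref{thm:main} yields $I(X_1;\bZ\mid\bX_{-1})\le\log\bigl(1+(e^{\varepsilon_0}-1)/n\bigr)$. This bound is the better one when $n\le e^{\varepsilon_0}$, but as $n\to\infty$ it misses \eqref{eq:old} by a factor of two. The third and fourth moments recover that factor.

\medskip
\para{A smaller leading coefficient.}
The proof of Theorem~\ref{thm:main} discards the last term of \eqref{eq:IX}. Keeping it improves the coefficient in \eqref{eq:old}.

\begin{corollary}\label{cor:sharper}
Under the hypotheses of Theorem~\ref{thm:main},
\[
I(X_1;\bZ\mid\bX_{-1})\le\frac{(e^{\varepsilon_0/2}-1)^2}{2n}+\frac{2e^{2\varepsilon_0}}{n^2}.
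\]
\end{corollary}

\begin{proof}
Let $b=e^{\varepsilon_0}$. If $n<b$, the logarithmic bound above is at most $b/n\le b^2/n^2$. Let $n\ge b$, and condition on $\bX_{-1}$. For each $y\in\mathbb{Y}$ with $q(y)>0$, the variable $W_y=\cR_{X_1}(y)/q(y)$ lies in $[1,b]$ and has mean $t=P(y)/q(y)$. The inequality $\E[(b-W_y)(W_y-1)]\ge0$ (as in~\cite{Bhatia}) and the inequality $t^2+b\ge2t\sqrt b$ give
\[
\mathrm{Var}(W_y)\le(b-t)(t-1)\le(\sqrt b-1)^2\,t .
\]
Hence $\E\,\chi^2(\cR_{X_1}\Vert Q)-\chi^2(P\Vert Q)=\sum_yq(y)\mathrm{Var}(W_y)\le(\sqrt b-1)^2$. Apply Lemma~\ref{lem:moment} to both terms of \eqref{eq:IX} for $\bZ'$. The error terms total at most $\frac{b}{2n}\bigl(\frac{2b}{n}+\frac{b^2}{n^2}+\frac{b}{3n}\bigr)\le 2b^2/n^2$.
\end{proof}

For fixed $\varepsilon_0>0$, the remainder in \eqref{eq:old} can thus be dropped once $n$ is large enough. It cannot be dropped for all pairs $(n,\varepsilon_0)$, so \eqref{eq:new} needs some correction factor.

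\begin{example}
Take randomized response on $\{0,1,\dots,20\}$ with $e^{\varepsilon_0}=n$. Thus $\cR_x(x)=n/(n+20)$ and $\cR_x(y)=1/(n+20)$ for $y\ne x$. Let $X_1$ be uniform on $\{1,\dots,20\}$, and let all other inputs be $0$. This is the basic setting with $Q=\cR_0$, so \eqref{eq:IX} and symmetry give
\[
I(X_1;\bZ\mid\bX_{-1})=\Delta_n(\cR_1\Vert\cR_0)-\Delta_n(P\Vert\cR_0).
\]
Since $P\le\frac{n+19}{20}\cR_0$, the second term is at most $1/20$, by \eqref{eq:jensen}. In the first term, the likelihood ratio $1+U$ is the number of entries equal to $1$, plus a nonnegative variable of mean $20/(n+20)$. Under $\cR_0^n$ it therefore converges in law to a Poisson variable $N$ of mean $1$. As $t\log t$ is continuous and bounded below, Fatou's lemma gives
\[
\liminf_{n\to\infty}\Delta_n(\cR_1\Vert\cR_0)\ge\E[N\log N]\ge\frac1e\sum_{j=2}^{5}\frac{\log j}{(j-1)!}>0.56 .
\]
The leakage thus exceeds $0.51$ for large $n$, whereas $(e^{\varepsilon_0}-1)/(2n)<1/2$.
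\end{example}

\section{Conclusion}\label{sec:conclusion}

After the blanket reduction, the leakage about a user's position and the leakage about that user's input are both expressed by one divergence from a product distribution. Four moments estimate this divergence well enough to prove the bounds of~\cite{SCW} in a non-asymptotic form. Two questions remain.
\begin{itemize}
\item \textbf{The optimal leading coefficient.} For a given $\varepsilon_0$, what is the smallest constant that can replace $(e^{\varepsilon_0/2}-1)^2$ in Corollary~\ref{cor:sharper}, allowing any remainder of order $o(1/n)$?
\item \textbf{The optimal position bound.} What is the supremum of $I(K;\bZ\mid\bX)$ over all $\varepsilon_0$-LDP randomizers and input laws, as a function of $n$ and $\varepsilon_0$?
\end{itemize}

\end{document}
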